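# Cap Your Regrets: The Capacity Region of Multiplayer Bandits with Byzantine Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ agents repeatedly play an unknown game, and that agent $n$ needs an average reward of $\lambda_n$. Each agent sees only its own rewards, so nobody can check its claim to have fallen behind. We ask how much capacity survives when a fixed, unknown set of $f$ agents lies and plays arbitrarily. The benchmark is the region that the honest agents could defend if they knew the game and the faulty set.

Assuming reliable broadcast, we give one protocol, which does not know $f$, with two guarantees. If $f+1$ times the honest demands lies in the interior of this region, the honest agents' expected quality of service (QoS) regrets tend to zero. If only the demands themselves lie in the interior, the slowdowns of all honest agents asymptotically add up to at most $f$. Both constants are optimal in the worst case, and neither depends on $N$. We then characterize all closed, convex, monotone service guarantees that can be met in every game.

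Without broadcast or signatures, each honest agent can still approach a $1/(f+1)$ fraction of its demand on a complete communication graph. On some 2-connected graphs, one faulty agent can push this fraction down to $1/\sqrt N$.

## 1 Introduction

Agents that share a channel or a set of tasks can meet larger demands by taking turns. Bistritz and Bambos [1] showed how to learn to do so in an unknown game. They treat each agent's shortfall, its QoS regret, as a queue, and learn an action profile that maximizes the regret-weighted sum of rewards. This achieves the interior of the dynamic capacity region.

The regrets in that sum are self-reported. Suppose that a server has two actions. The first gives every honest agent reward 1 and the second gives them 0. Their demands sum to less than $1/4$. One liar announces the demand 1, and reports reward $1/2$ for the second action and 0 for the first. After $t\ge1$ turns its reported regret is at least $t/2$. The second action then scores at least $t/4$ and the first scores less. So the max-weight rule starves every honest agent, however small their demands are.

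The liar cannot simply be expelled, since it looks like an honest agent with a large demand. Faulty agents can also deviate from the agreed profile unobserved, which makes an honest agent's demand look unreasonable. We therefore ask: *how much of the capacity region is lost because the agents do not know whom to trust?*

Under reliable broadcast, we determine the worst-case loss exactly (Theorems 1 and 2). A factor of $f+1$ in capacity, with any positive margin, protects all honest agents, and no smaller factor does. Without that spare capacity, but with strictly defensible demands, the fractions $u_n$ of their demands that honest agents receive asymptotically satisfy

$$\sum_{n\text{ honest}}\left(\frac1{u_n}-1\right)\le f. \tag{1}$$

So one faulty agent can halve the service of one victim, or take one percent from each of 99 victims, but it cannot do both. The matching lower bound uses faulty agents that follow the protocol and merely ask for service. In the worst case, collusion, false reports and sabotage cost nothing more than this, relative to the defensible region.

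Theorem 4 extends this equivalence to all closed, convex, monotone guarantees. Theorem 5 shows what changes when messages cannot be authenticated.

### 1.1 Related Work

Max-weight scheduling is due to Tassiulas and Ephremides [2]. Versions that learn unknown rewards or service rates [1, 3], and decentralized learning in queues [4], assume that everyone follows the protocol. Gaitonde and Tardos [5] show that a factor of two in capacity stabilizes selfish no-regret queues in a specific routing game.

Multiplayer bandits on collision channels have been made robust to selfish players [6] and to a limited number of adversarial collisions [7]. Sun and Wang [8] learn a team's security value when hidden agents overwrite actions. These works optimize one team objective. They do not have to arbitrate between demands that cannot be verified.

The closest guarantees come from fair division. For a known, fixed set of outcomes, (1) is the first-order condition of the Nash product rule, which underlies its group fairness properties [9, 10]. That static inequality is not new. Our task is to attain it when the outcomes are unknown and an adversary changes them every turn. Repeated pseudo-markets [11, 12] protect an agent from arbitrary bidders for a shared resource. There the agent knows its values and the mechanism enforces the allocation.

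Our weights combine artificial budgets with the normalization by recent throughput used in proportionally fair and delay-aware wireless schedulers [13, 14]. Our benchmark is Blackwell's condition [15] against an opponent who moves second.

## 2 Problem Formulation

There are $N$ agents with known indices, a common clock and $K$ actions each. Let $M=K^N$. When the profile $\boldsymbol a(t)$ is played, a fresh reward vector $\boldsymbol r(t)\in[0,1]^N$ with unknown mean $\boldsymbol\mu(\boldsymbol a(t))$ is drawn. Agent $n$ knows its demand $\lambda_n\in(0,1]$ and observes only $r_n(t)$ and messages.

**Definition 1.** A fixed set $F$ of $f<N$ agents is *faulty*, and the set $H$ of remaining agents is *honest*. An adversary chooses the actions and messages of $F$. It knows the game, the whole past and the current honest actions, but not rewards that have yet to be drawn. Honest agents know neither $F$ nor $f$.

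**Definition 2.** Let $S_n(t)=\sum_{\tau\le t}r_n(\tau)$. The *QoS regret*, *service* and *slowdown* of agent $n$ are

$$R_n(t)=(\lambda_nt-S_n(t))^+,\qquad u_n(t)=\min\left\{1,\frac{S_n(t)}{\lambda_nt}\right\},\qquad \frac1{u_n(t)}-1=\frac{R_n(t)}{S_n(t)}.$$

**Definition 3.** The *defensible region* $\mathcal C_H$ is the set of $\boldsymbol v\in\mathbb R^H$ such that

$$\max_{\boldsymbol a_H}\min_{\boldsymbol a_F}\sum_{n\in H}\alpha_n\mu_n(\boldsymbol a_H,\boldsymbol a_F)\ge\sum_{n\in H}\alpha_nv_n\qquad\text{for all }\boldsymbol\alpha\ge0 .$$

This set is closed, convex and downward closed. For $f=0$ it consists of the vectors dominated by a mixture of the $\boldsymbol\mu(\boldsymbol a)$, so it gives the capacity region of [1] up to its boundary. If $\boldsymbol\lambda_H\notin\mathcal C_H$, the adversary forces linear regret by minimizing a violated sum every turn, even against agents who know $F$ and $\boldsymbol\mu$.

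**Definition 4.** Under *reliable broadcast with delay $D$*, each agent posts a message after each turn $t$. Before turn $t+D+1$, all honest agents hold the same version of these messages, and honest messages are unaltered.

With ideal signatures, the Dolev–Strong protocol [16] implements broadcast in at most $N$ rounds for any number of faults. Flooding each round gives $D\le N^2$ on any graph in which the honest agents induce a connected subgraph. We assume Definition 4 until Section 13. Missing or invalid numbers are read as 0.

## 3 Capped Max-Weight Learning

We make two changes to the max-weight rule. First, regret stops adding weight once it reaches a cap. Second, the weight is multiplied by an account $z_n$, which earns a fixed income and pays for every reward that agent $n$ reports. A faulty agent can raise the score of a profile only by reporting rewards, and that drains its account.

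**Algorithm 1.** The parameters are $\varepsilon\in(0,1/4]$ and public priorities $b_n\ge0$, by default all equal to 1. Let $B=\sum_nb_n$ and $W=8B^2/\varepsilon^3$. Let $L$ be the least positive integer with

$$M+2+\sqrt{ML\log L}\le\varepsilon L. \tag{2}$$

Epochs have $E=D+(D+1)L$ turns. Each agent posts its demand, a number in $[0,1]$, after the first turn, and posts its reward after every turn. Set $X_n^0=0$ and $z_n^0=1$. In epoch $e=0,1,\dots$, every agent does the following.

1. Play a default action for $D$ turns, until the reports of the previous epoch have arrived.
2. If $e\ge1$, let $\bar r_n^{\,e-1}$ be the average report of agent $n$ in that epoch. For all $n$, set
$$X_n^e=X_n^{e-1}+\lambda_n-\bar r_n^{\,e-1},\qquad z_n^e=z_n^{e-1}+\varepsilon\left(1-z_n^{e-1}(\bar r_n^{\,e-1}+\varepsilon)\right).$$
3. For all $n$, compute
$$Y_n^e=X_n^e-\frac{\log z_n^e}{\varepsilon},\qquad \beta_n^e=\min\left\{1,\frac{(Y_n^e)^+}{W}\right\},\qquad w_n^e=b_n\beta_n^ez_n^e .$$
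4. Interleave $D+1$ fresh copies of UCB [17] over the $M$ profiles, for $L$ turns each, and play your component of the chosen profile. The payoff of a turn is the $w^e$-weighted average of its reports, or 0 if $w^e=0$. A profile that a copy has chosen $v$ times has as its index its average payoff plus $\sqrt{\log L/v}$, or $\infty$ if $v=0$. The largest index is chosen, with ties broken lexicographically.

The algorithm is deterministic given the reports, so the honest agents agree on every choice. We have $E=O((D+1)M\varepsilon^{-2}\log(M/\varepsilon))$. For honest $n$, $E\cdot(X_n^e)^+=R_n(eE)$.

## 4 Performance Guarantees

We start with what no protocol can do, whatever its means of communication.

**Theorem 1.** *Let $f,k\ge1$, $\rho\ge1$, $N\ge k+f+1$ and $K\ge k+f$. For every protocol there is an instance with $f$ faulty agents and $\rho\boldsymbol\lambda_H\in\mathcal C_H$ in which some set $A$ of $k$ honest agents has*

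$$\liminf_{t\to\infty}\frac1k\sum_{n\in A}\mathbb E\{u_n(t)\}\le\frac{\rho k}{k+f}.$$

Our main result matches this bound.

**Theorem 2.** *Under reliable broadcast there is a protocol, depending only on $N,K,D$, such that for every game, faulty set and adversary:*

1. *If $(f+1)\boldsymbol\lambda_H\in\operatorname{int}\mathcal C_H$, then $\mathbb E\{R_n(t)\}\to0$ for all $n\in H$.*
2. *If $\boldsymbol\lambda_H\in\operatorname{int}\mathcal C_H$, then $\limsup_t\sum_{n\in H}(1/u_n(t)-1)\le f$ almost surely.*

Theorem 1 with $k=1$ shows that $f+1$ cannot be lowered in the first part. By the inequality between arithmetic and harmonic means, the second part gives any $k$ honest agents an asymptotic average service of at least $k/(k+f)$. Letting $\rho\downarrow1$ in Theorem 1 shows that this is tight for every $k$.

The protocol restarts Algorithm 1 with decreasing $\varepsilon$. A single run has the following finite-time guarantees. Write $\ell_n=\lambda_n+2\varepsilon$ and $b_F=\sum_{j\in F}b_j$.

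**Theorem 3.** *Run Algorithm 1 under reliable broadcast, with $b_n\ge1$ for all $n\in H$.*

*(a) If $(1+b_F+\varepsilon)\boldsymbol\ell_H\in\mathcal C_H$, then for all $t$ and an absolute constant $C$,*

$$\mathbb E\Big\{\Big(\sum_{n\in H}R_n(t)\Big)^2\Big\}^{1/2}\le CEB^4\varepsilon^{-4}\log(2B).$$

*(b) If $\boldsymbol\ell_H\in\mathcal C_H$ and $\eta>0$, then with probability at least $1-\eta$,*

$$\sum_{n\in H}b_n\frac{R_n(t)}{\ell_nt-R_n(t)}\le b_F+\varepsilon\qquad\text{for all }t\ge t_0,$$

*where $t_0$ depends only on $\eta,\varepsilon,\boldsymbol b,N,K,D$.*

The proof uses three lemmas, stated under the same assumption on $\boldsymbol b$. We write $\Delta x^e=x^{e+1}-x^e$ and drop indices when they are clear. Let $\mathcal F_e$ be the whole history at the moment when $w^e$ is computed. Let $h(y)=\int_0^{y}\min\{1,x^+/W\}\,dx$.

The first lemma holds for any reports.

**Lemma 1.** *For every agent and epoch, $\frac1{1+\varepsilon}\le z\le\frac1\varepsilon$, $|\Delta z|\le1$, $|Y-X|\le\varepsilon^{-2}$ and $|\Delta Y|\le3$. Moreover,*

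$$\Delta Y\le\ell-\frac1z\qquad\text{and}\qquad\frac{\Delta h(Y)}{\ell}\le\beta(\ell z-1)+\frac9{4\varepsilon W}. \tag{3}$$

The second lemma reduces everything that the faulty agents do to the single term $b_F$.

**Lemma 2.** *Let $U^e=\varepsilon^{-1}\sum_{n=1}^Nw_n^e\in[0,B/\varepsilon^2]$. If $\rho\ge1$ and $\rho\boldsymbol\ell_H\in\mathcal C_H$, then*

$$\mathbb E\{\Delta U^e\mid\mathcal F_e\}\le b_F-\sum_{n\in H}b_n\beta_n^e(\rho\ell_nz_n^e-1)+\frac{3B}{\varepsilon^2W}. \tag{4}$$

The third lemma shows that the terms of this sum account for the slowdowns, however the adversary times its attacks.

**Lemma 3.** *For every agent and $J\ge1$, the number $g=(Y^J-W-3)^+/J$ satisfies $g<\ell$ and*

$$\frac1J\sum_{e<J}\beta^e(\ell z^e-1)\ge\frac g{\ell-g}-\frac9{4\varepsilon W}.$$

### 4.1 All achievable guarantees

A designer may want to distribute the damage differently from (1).

**Definition 5.** A *guarantee* assigns to each nonempty set of agents $H$ a nonempty, closed, convex, upward closed set $\mathcal U_H\subseteq[0,1]^H$. A protocol *meets* it if $\mathbb E\{\operatorname{dist}_\infty(\boldsymbol u_H(t),\mathcal U_H)\}\to0$ for every game, demand vector, honest set $H$ and adversary with $\boldsymbol\lambda_H\in\mathcal C_H$.

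Let $\mathcal H$ be a family of nonempty sets of agents. A *packing* is a possibly empty subfamily of pairwise disjoint sets. Let $P(\mathcal H)$ be the convex hull of the indicator vectors of the unions of packings.

**Theorem 4.** *Under reliable broadcast, a guarantee for $N$ agents can be met for every $K$ if and only if*

$$\text{for every }\mathcal H\text{ there is }\boldsymbol x\in P(\mathcal H)\text{ with }\boldsymbol x_H\in\mathcal U_H\text{ for all }H\in\mathcal H. \tag{5}$$

*Meeting it for a single $K\ge2^N$ already implies (5).*

Condition (5) is a finite problem about lotteries, with no learning and no adversary. We give two applications.

**Corollary 1.** *In the sense of Theorem 4:*

*(a) The guarantee (1) can be met on the closed region $\mathcal C_H$.*

*(b) Let $N\ge3$ and $c_{nj}\in[0,1]$. Consider the promise of full service when there are no faults, and of $u_n\ge1-c_{nj}$ when $j$ is the only faulty agent. It can be met if and only if $c$ sums to at least 1 along every directed cycle on two or more agents.*

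## 5 Conclusions

With reliable broadcast, not knowing which $f$ agents are faulty costs a worst-case factor of exactly $f+1$ in capacity, or exactly $f$ in total slowdown. These are statements about capacity. We have not optimized the powers of $N$ and $1/\varepsilon$ in Theorem 3, and our algorithm searches all $K^N$ profiles. The optimal finite-time regret remains open. So does the best guarantee on a given graph without signatures, for which Section 13 treats two contrasting cases.

## 6 Proof of Lemma 1

Let $s=\bar r+\varepsilon\in[\varepsilon,1+\varepsilon]$. The update $z\mapsto z(1-\varepsilon s)+\varepsilon$ is increasing in $z$ and decreasing in $s$. It fixes $1/\varepsilon$ when $s=\varepsilon$, and fixes $1/(1+\varepsilon)$ when $s=1+\varepsilon$. This gives the range of $z$, and hence $|Y-X|\le\varepsilon^{-1}\log(1/\varepsilon)\le\varepsilon^{-2}$.

Both $1/z$ and $s$ lie in $[\varepsilon,1+\varepsilon]$, so $y=\Delta z/z=\varepsilon(1/z-s)$ has $|y|\le\varepsilon$. Thus $|\Delta z|\le1$, $|\Delta\log z|\le2\varepsilon$ and $|\Delta Y|\le3$. Since $\log(1+y)\ge y-y^2$,

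$$\Delta Y\le\lambda-\bar r-\left(\frac1z-s\right)+\varepsilon=\ell-\frac1z .$$

The derivative of $h$ is $1/W$-Lipschitz and equals $\beta$ at $Y$. Therefore

$$\frac{\Delta h(Y)}\ell\le\frac{\beta\Delta Y}\ell+\frac9{2W\ell}\le\beta\left(1-\frac1{\ell z}\right)+\frac9{4\varepsilon W}.$$

The inequality $1-1/x\le x-1$ for $x>0$ completes the proof. ∎

## 7 Proof of Lemma 2

### 7.1 Learning under sabotage

Condition on $\mathcal F_e$. We first show that

$$\mathbb E\Big\{\sum_{n=1}^Nw_n(\bar r_n+\varepsilon)\,\Big|\,\mathcal F_e\Big\}\ge\rho\sum_{n\in H}w_n\ell_n. \tag{6}$$

This is trivial if $w=0$. Otherwise let $V=\rho\sum_{n\in H}w_n\ell_n/\sum_{n=1}^Nw_n$. Take the maximizer $\boldsymbol a_H^*$ in Definition 3 for $\boldsymbol\alpha=w_H$, and extend it arbitrarily to a profile $\boldsymbol a^*$. Honest reports are true and faulty reports are nonnegative. So whenever UCB chooses $\boldsymbol a^*$, the conditional mean of its payoff is at least $V$, whatever the adversary does. In particular $V\le1$.

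The usual optimism argument needs nothing else. Fix one copy of UCB, which receives each payoff before its next turn. By the Azuma–Hoeffding inequality, the probability that $\boldsymbol a^*$ is chosen a $v$-th time and then has index below $V$ is at most $L^{-2}$. So with probability at least $1-1/L$, the largest index is always at least $V$.

On this event, consider a profile chosen $v\ge2$ times in total. Its index was at least $V$ before its last turn, so its payoffs sum to at least $vV-1-\sqrt{v\log L}$. This also holds for $v\le1$. By Cauchy–Schwarz, and allowing for the failure event, the expected total payoff of the copy is at least $LV-M-\sqrt{ML\log L}-1$.

Sum over the $D+1$ copies and bound the payoffs of the $D$ waiting turns below by 0. By (2), the expected total payoff of the epoch is at least $E(V-\varepsilon)$, which is (6).

### 7.2 Charging the accounts

The update of $z$ says that $z_n(\bar r_n+\varepsilon)=1-\Delta z_n/\varepsilon$. So (6), together with $\beta_j\le1$ for $j\in F$, gives

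$$\mathbb E\Big\{\frac1\varepsilon\sum_{n=1}^Nb_n\beta_n\Delta z_n\,\Big|\,\mathcal F_e\Big\}\le b_F+\sum_{n\in H}b_n\beta_n(1-\rho\ell_nz_n).$$

By Lemma 1, $\Delta(\beta_nz_n)=\beta_n\Delta z_n+z_n^{e+1}\Delta\beta_n\le\beta_n\Delta z_n+3/(\varepsilon W)$. This yields (4). ∎

## 8 Proof of Lemma 3

Since $h\ge0=h(Y^0)$, summing (3) shows that for every $k\le J$,

$$\sum_{e<k}\beta^e(\ell z^e-1)\ge-\frac{9J}{4\varepsilon W}. \tag{7}$$

If $g=0$, take $k=J$.

Otherwise, let $k$ be the least index such that $Y^e\ge W$ for all $k\le e\le J$. Then $k\ge1$ and $Y^k<W+3$, so $q=J-k\ge1$ and $Y^J-Y^k\ge gJ\ge gq$. By (3),

$$0<\sum_{e=k}^{J-1}\frac1{z^e}\le\ell q-gJ,$$

so $g<\ell$. On these epochs $\beta^e=1$, and Cauchy–Schwarz gives

$$\sum_{e=k}^{J-1}\beta^e(\ell z^e-1)\ge\frac{\ell q^2}{\ell q-gJ}-q=\frac{gJ}{\ell-gJ/q}\ge\frac{gJ}{\ell-g}.$$

Adding (7) proves the lemma. ∎

## 9 Proof of Theorem 3

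### 9.1 Bounded QoS regret

Let $\rho=1+b_F+\varepsilon$, which is at most $5B/4$. Define the Lyapunov function

$$\Phi^e=U^e+\rho\sum_{n\in H}\frac{b_n}{\ell_n}h(Y_n^e).$$

When we combine (3) and (4), the terms containing $z_n$ cancel:

$$\mathbb E\{\Delta\Phi^e\mid\mathcal F_e\}\le b_F-(\rho-1)\sum_{n\in H}b_n\beta_n^e+\frac{3B}{\varepsilon^2W}+\frac{9\rho B}{4\varepsilon W}. \tag{8}$$

The last two terms sum to at most $\varepsilon/2$. If some honest agent has $Y_n^e\ge W$, then $\sum_{n\in H}b_n\beta_n^e\ge1$, so the drift is at most $-\varepsilon/2$. Otherwise $h(Y_n^e)\le W/2$ for all honest $n$, and $\Phi^e\le\Phi_*:=3B^4/\varepsilon^4$. In both cases Lemma 1 gives

$$|\Delta\Phi^e|\le\frac B\varepsilon+\frac{3B}{\varepsilon^2W}+\frac{3\rho B}{2\varepsilon}\le\kappa:=\frac{3B^2}\varepsilon .$$

We now use Hajek's exponential drift argument [18]. Put $\theta=\varepsilon/(4\kappa^2)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

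$$\mathbb E\{\exp(\theta\Phi^{e+1})\}\le\left(1-\frac{\theta\varepsilon}4\right)\mathbb E\{\exp(\theta\Phi^e)\}+\exp(\theta(\Phi_*+\kappa)).$$

As $\Phi^0=0$, all these expectations are at most $4\exp(\theta(\Phi_*+\kappa))/(\theta\varepsilon)$. Markov's inequality gives an exponential tail, and therefore

$$\mathbb E\{(\Phi^e)^2\}^{1/2}\le\Phi_*+\kappa+\frac1\theta\left(\log\frac4{\theta\varepsilon}+\sqrt2\right)=O\left(B^4\varepsilon^{-4}\log(2B)\right).$$

The hypothesis implies $\ell_n\le1$, so $\sum_{n\in H}h(Y_n^e)\le\Phi^e$. Also $y^+\le h(y)+W/2$ and $|H|\le B$. Hence, for $eE\le t<(e+1)E$,

$$\sum_{n\in H}R_n(t)\le E\left(\Phi^e+B\left(W/2+\varepsilon^{-2}+1\right)\right),$$

which proves (a).

### 9.2 Total slowdown

The martingale $\sum_{e<J}(\Delta U^e-\mathbb E\{\Delta U^e\mid\mathcal F_e\})$ has increments bounded by $2B/\varepsilon^2$. By Azuma's inequality and a union bound, with probability at least $1-\eta$ it is at most $\varepsilon J/4$ for all $J\ge J_0(\eta,\varepsilon,B)$.

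On this event, sum (4) with $\rho=1$ over $e<J$, use $U^J\ge0=U^0$, and apply Lemma 3:

$$\sum_{n\in H}b_n\frac{g_n}{\ell_n-g_n}\le b_F+\frac{3B}{\varepsilon^2W}+\frac{9B}{4\varepsilon W}+\frac\varepsilon4\le b_F+\frac{3\varepsilon}4 .$$

For $J=\lfloor t/E\rfloor$ we have $R_n(t)/t\le\min\{\lambda_n,\ g_n+(W+4+\varepsilon^{-2})/J\}$. The function $x/(\ell_n-x)$ is increasing on $[0,\ell_n)$ and $\varepsilon^{-2}$-Lipschitz on $[0,\lambda_n]$. So replacing $g_n$ by $R_n(t)/t$ adds at most $B\varepsilon^{-2}(W+4+\varepsilon^{-2})/J$ to the sum. This is at most $\varepsilon/4$ for large $J$, which proves (b). ∎

## 10 Proof of Theorem 2

The protocol has stages $k=4,5,\dots$. Stage $k$ runs Algorithm 1 afresh for $T_k$ turns, with $b_n=1$, $\varepsilon=1/k$ and the inflated demands $\min\{1,\lambda_n+1/k\}$. By *stage regret* we mean the QoS regret within a stage against these demands.

Let $\Gamma_k\ge1$ be a nondecreasing bound on the second moment in Theorem 3(a) for stage $k$. Let $t_k$ be the time in Theorem 3(b) for $\eta=2^{-k}$. Choose

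$$T_k\ge\max\{k^4\Gamma_{k+1},\ t_k,\ kt_{k+1}\}.$$

These numbers depend only on $N,K,D$.

### 10.1 Vanishing QoS regret

The hypothesis of Theorem 3(a) holds in all stages from some $k_0$ on. Let $T'$ be the total length of the earlier stages. Take a turn $t$ in stage $k+1>k_0$. The inflation in stage $k$ alone gives

$$\lambda_nt-S_n(t)\le T'+Z-T_k/k,$$

where $Z$ is the sum of the stage regrets of agent $n$ from stage $k_0$ up to turn $t$. There are at most $k$ of them, so $\mathbb E\{Z^2\}\le k^2\Gamma_{k+1}$. Since $(x-c)^+\le x^2/(4c)$ for $c>0$,

$$\mathbb E\{R_n(t)\}\le\frac{T'^2+k^2\Gamma_{k+1}}{2k^3\Gamma_{k+1}}\to0.$$

### 10.2 Total slowdown

The hypothesis of Theorem 3(b) holds in all late stages. By Borel–Cantelli, its conclusion almost surely holds in all but finitely many of them.

Fix $j\ge4$ and let

$$\varphi_j(\boldsymbol g)=\sum_{n\in H}\frac{g_n}{\lambda_n+3/j-g_n}.$$

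This function is convex, increasing and Lipschitz on $\prod_n[0,\lambda_n+1/j]$. In a late stage $k\ge j$ that has run for at least $t_k$ turns, the vector $\boldsymbol g$ of stage regrets per turn satisfies $\varphi_j(\boldsymbol g)\le\varphi_k(\boldsymbol g)\le f+1/j$.

The regret $R_n(t)$ is at most the sum of the stage regrets. The early stages, and a current stage $k$ younger than $t_k$, occupy $o(t)$ turns. By convexity, $\limsup_t\varphi_j(\boldsymbol R_H(t)/t)\le f+1/j$.

Letting $j\to\infty$, every limit point $\boldsymbol g$ of $\boldsymbol R_H(t)/t$ has $g_n<\lambda_n$ and $\sum_ng_n/(\lambda_n-g_n)\le f$. This is the claim, since the slowdown equals $R_n(t)/(\lambda_nt-R_n(t))$. ∎

## 11 Proof of Theorem 1

Call agents $1,\dots,k+f$ customers. The action of agent $N$ selects at most one customer, who receives reward 1. The other customers receive 0, and non-customers always receive 1. All demands are $1/(\rho k)$. For any set $F$ of $f$ customers we have $\rho\boldsymbol\lambda_H\in\mathcal C_H$, since agent $N$ can select the honest customer with the largest $\alpha_n$.

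Let everyone follow the protocol. The customers collect at most $t$ in total by turn $t$. So some fixed set $A$ of $k$ customers has $\sum_{n\in A}\mathbb E\{S_n(t)\}\le kt/(k+f)$ for infinitely many $t$. This run is also a legal run in which the other $f$ customers are faulty. The claim follows from $u_n(t)\le\rho kS_n(t)/t$. ∎

## 12 Proof of Theorem 4

### 12.1 Necessity

Fix $\mathcal H$ and $K\ge2^N$. Let the actions name sets of agents, with every set named. Agent $n$ receives 1 if it names some $H\in\mathcal H$ that contains it and all members of $H$ name $H$. Otherwise it receives 0. All demands are 1. Then $\boldsymbol\lambda_H\in\mathcal C_H$ for every $H\in\mathcal H$, and each reward vector is the indicator of the union of a packing.

Let everyone follow the protocol. Then $\mathbb E\{\boldsymbol u(t)\}\in P(\mathcal H)$. This one run is legal with honest set $H$, for every $H\in\mathcal H$. Distance to a convex set is convex, so any limit point of $\mathbb E\{\boldsymbol u(t)\}$ satisfies (5).

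### 12.2 Sufficiency

Fix a solution $\boldsymbol x(\mathcal H)$ of (5) for each family. For $k\ge4$, choose $m_k$ so that every $\boldsymbol x(\mathcal H)$ is within $1/k$ in each coordinate of an average of $m_k$ packing indicators.

**Trials.** In a *trial* of a set $A$, its members run Algorithm 1 afresh for $T_k\ge kD$ turns and then wait $D$ turns. They use $\varepsilon=1/k$, priorities $\boldsymbol b=\boldsymbol 1_A$ and demands $(\lambda_n-4/k)^+$. The trial *fails* if some member's average report is more than $1/k$ below its posted demand. All honest agents agree on the outcome.

Let $H$ be the true honest set, let $\lambda_{\min}=\min_{n\in H}\lambda_n$, and let $k\ge5/\lambda_{\min}$. In a trial of $H$ we have $b_F=0$ and $(1+\varepsilon)(\lambda_n-2\varepsilon)\le\lambda_n$, so Theorem 3(a) applies. By Markov's inequality we can choose $T_k$, depending only on $k,N,K,D$, so that this trial fails with conditional probability at most $1/(k^22^Nm_k)$.

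**Rounds.** A *round* of level $k$ starts with $\mathcal H$ containing all nonempty sets, and has $k2^N$ blocks. A block goes through the $m_k$ packings that approximate $\boldsymbol x(\mathcal H)$. Each packing takes $T_k+D$ turns, in which its sets hold their trials in parallel and the other agents play a default action. After the block, every set that failed a trial is deleted from $\mathcal H$.

**Analysis.** For $\boldsymbol v\ge0$ define $d(\boldsymbol v)=\min_{\boldsymbol y\in\mathcal U_H}\max_{n\in H}(y_n-v_n)^+$. This function is convex and at most 1. By upward closure, it equals the distance from $\min\{\boldsymbol v,\boldsymbol 1\}$ to $\mathcal U_H$. We apply it to the ratios of reward to demand over an interval of turns.

At most a $1/k$ fraction of the blocks of a round contain a failure. With probability at least $1-1/k$, the set $H$ survives the round. In a block with no failure and with $H\in\mathcal H$, each honest agent has ratio at least

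$$\left(x_n(\mathcal H)-\frac1k\right)^+\left(1-\frac5{k\lambda_n}\right)\left(1-\frac1k\right)\ge x_n(\mathcal H)-\frac7{k\lambda_{\min}},$$

and $\boldsymbol x_H(\mathcal H)\in\mathcal U_H$. By convexity, the expected value of $d$ over the round is at most $9/(k\lambda_{\min})$.

Repeat rounds of level $k$ until the elapsed time is at least $k$ times the length of a round of level $k+1$, and then move to level $k+1$. The unfinished round occupies $o(t)$ turns. Convexity now gives $\mathbb E\{d(\boldsymbol u_H(t))\}\to0$. ∎

### 12.3 Proof of Corollary 1

(a) We use the Nash product rule [9, 10]. Let $\boldsymbol x$ maximize $\sum_{n\in\bigcup\mathcal H}\log x_n$ over $P(\mathcal H)$. For $H\in\mathcal H$, optimality in the direction $\boldsymbol 1_H-\boldsymbol x$ gives $\sum_{n\in H}1/x_n\le N$, which is (1).

(b) Write $H_j$ for the set of all agents except $j$. For necessity, let $\mathcal H$ consist of the $H_j$ with $j$ on a given cycle. These sets intersect pairwise, so every $\boldsymbol x\in P(\mathcal H)$ has $\sum_n(1-x_n)\ge1$, summed over the cycle. Condition (5) requires $1-x_n\le c_{nj}$ on each arc $(n,j)$.

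For sufficiency, fix $\mathcal H$ and let $I=\{j:H_j\in\mathcal H\}$. Condition (5) is immediate if $|I|\le1$ or if $\mathcal H$ contains the full set. Otherwise put $c_n=\min_{j\in I\setminus\{n\}}c_{nj}$ for $n\in I$. Following minimizers leads to a cycle, so $\sum_{n\in I}c_n\ge1$. Choose probabilities $p_n\le c_n$ on $I$ and take $\boldsymbol x=\sum_{j\in I}p_j\boldsymbol 1_{H_j}$. ∎

## 13 Communication Without Signatures

We now replace Definition 4 by point-to-point links on a known graph, with one hop per turn. An agent knows which neighbor sent each message and has independent private randomness. There are no signatures or shared secrets, and a faulty agent can tell different neighbors different things. Even on a complete graph, broadcast is in general impossible once $f\ge N/3$ [19].

**Theorem 5.** *In this model:*

*(a) On the complete graph, for every $\gamma\in(0,1]$ there is a protocol with the following property, for every $f<N$. If $\boldsymbol\lambda_H+\gamma\boldsymbol 1\in\mathcal C_H$, then almost surely*

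$$\liminf_{t\to\infty}\frac{S_n(t)}t\ge\frac{\lambda_n-\gamma}{f+1}\qquad\text{for all }n\in H.$$

*(b) For infinitely many $N$ there is a 2-connected graph on which every protocol has a noiseless instance with $K=2$, $f=1$ and $\boldsymbol\lambda_H\in\mathcal C_H$ where some honest agent has $\liminf_t\mathbb E\{u_n(t)\}\le1/\sqrt N$.*

In (b) the honest agents stay connected, so with signatures each would be guaranteed $1/2$ by Corollary 1(a).

### 13.1 Proof of Theorem 5

(a) We adapt the random priority rule discussed in [10]. For each of the $N!$ orderings of the agents, run a separate copy of Algorithm 1 on its own residue class of turns. Use $\varepsilon=\gamma/4$, and give the $i$-th agent of the ordering the priority $(N/\varepsilon)^{N-i}$. The first agent of the ordering collects the reports, performs the computations and sends everyone their action. For this $D=2$ suffices.

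Fix an honest agent $n$ and an ordering in which it precedes all faulty agents. The first agent is then honest. So this copy runs exactly as under reliable broadcast, with the faulty reports being those that the first agent received. Since $b_F\le\varepsilon b_n$, Theorem 3(b) shows that within this copy, almost surely,

$$\limsup_t\frac{R_n(t)}t\le\ell_n\frac{b_F+\varepsilon}{b_n}\le2\varepsilon\le\gamma .$$

Such orderings form exactly a $1/(f+1)$ fraction of all orderings, and rewards in the other copies are nonnegative.

(b) Fix $m\ge3$. The graph has $m$ hubs, a client adjacent to all hubs, and one connector $q_{ij}=q_{ji}$ for each pair of hubs, adjacent to those two hubs. It is 2-connected and has $N=1+m(m+1)/2\le m^2$ vertices. Name the two actions of $q_{ij}$ by $i$ and $j$.

In the game $\mathcal G_j$, the client receives 1 if $q_{ij}$ plays $j$ for all $i\ne j$, and otherwise receives 0. Everyone else always receives 1, and all demands are 1. If hub $j$ is the faulty agent, then $\boldsymbol\lambda_H\in\mathcal C_H$.

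Following the covering method of [20], we build one larger system.

- For each $j$, take a *sheet* $j$. This is a copy of the graph without hub $j$ and without the connectors adjacent to it. The client's link to hub $j$ is silent.
- For each pair $\{i,j\}$, add one shared copy $q_{ij}^*$ of the connector. Attach its link for hub $i$ to hub $i$ of sheet $j$, and its link for hub $j$ to hub $j$ of sheet $i$.

Every node runs the protocol of the agent that it copies. The client of sheet $j$ receives 1 if all $q_{ij}^*$ play $j$, and otherwise receives 0. All other nodes receive 1.

The clients of sheets $i$ and $j$ require different actions from $q_{ij}^*$. So at most one client is rewarded in each turn. Hence for some $j$, the client of sheet $j$ has expected total reward at most $t/m$ for infinitely many $t$.

Sheet $j$ together with the nodes $q_{ij}^*$, $i\ne j$, is a copy of the graph without hub $j$. In the real game $\mathcal G_j$, let the faulty hub $j$ simulate the rest of the larger system. It sends nothing to the client, and it relays messages between each $q_{ij}$ and the simulated hub $j$ of sheet $i$. It can compute the simulated rewards because it observes the honest actions. The honest agents then have the same joint distribution of histories as their copies. The client therefore has $\liminf_t\mathbb E\{u_n(t)\}\le1/m\le1/\sqrt N$. ∎
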